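# The price of calibration for constant-step SGD in robust classification with a reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate losses for adversarially robust classification with a reject option are designed to be calibrated, so that their conditional minimizers are optimal for the target loss. We show that this requirement conflicts with gradient training. We consider generalized linear classifiers that can both reject and predict robustly, and run projected stochastic gradient descent (SGD) from zero bias on data located at the origin. For every calibrated non-increasing margin-based loss with a Lipschitz, strictly negative derivative, and for every constant step size, reaching excess target risk $\epsilon$ takes $\exp(\Omega(1/\epsilon))$ samples. We construct a calibrated loss that attains this order. On the same problems, an uncalibrated loss needs only $O(1/\epsilon^2)$ samples, which is optimal. Without the reject option, a calibrated loss needs $\tilde O(1/\epsilon^2)$. We also determine the exact trade-off between the calibration constant of a bounded, continuous, non-increasing loss and the error at which deterministic descent gets stuck.

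## 1 Introduction and Motivation

A classifier used for high-stakes decisions should withstand small perturbations of its input and abstain when the label is uncertain [7]. The loss expressing both demands is discontinuous, so one trains with a surrogate, usually selected for being calibrated [15]. Adversarial perturbations make this selection delicate. For linear models, [4] proved that no convex loss is calibrated and found calibrated quasi-concave ones, and [1] carried the analysis to generalized linear models and neural networks. With a reject option, quasi-concave losses fail as well. This was shown by [13] for linear classifiers and by [6] for generalized linear classifiers. Both papers observe that the conditional minimizer of a calibrated loss must jump over the non-robust scores, and both propose losses of other shapes in order to produce this jump. Their negative results exclude particular shapes and leave open whether a calibrated loss, once found, can be trained.

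This work shows that the jump is itself an obstacle to training. Our lower bound covers all calibrated non-increasing losses with a Lipschitz, strictly negative derivative, whatever their shape. It holds on the one-point problems through which calibration is defined. On these problems, constant-step SGD started at zero has the following excess target risk after $n$ samples.

| Target loss | Surrogate | Excess risk |
|---|---|---|
| adversarial, with rejection | every calibrated loss as above | $\Omega(1/\log n)$ |
| adversarial, with rejection | one such calibrated loss | $O(1/\log n)$ |
| adversarial, with rejection | one uncalibrated loss | $\Theta(n^{-1/2})$ |
| adversarial, no rejection | one calibrated loss | $O(\sqrt{\log n/n})$ |

The proofs build on several known ideas. Exponentially slow escape from a local minimum is classical [9], and large-deviation estimates for SGD with step size $h$ are given in [2, 3]. These estimates are accurate up to factors $e^{o(1/h)}$. We need constant factors, uniformly in time and with no assumption on the critical points, and obtain them by adapting the electrical description of random walks [8]. We also use drift bounds [11] and the monotonicity of one-dimensional SGD updates, as in [14]. Our lower bound is analogous to the limits on testing a coin with finite memory [12], although an SGD iterate has infinite precision.

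## 2 Problem setup and main results

### 2.1 Problem setup

We follow the setting of [6]. The inputs lie in the Euclidean unit ball $\mathcal X\subset\mathbb R^d$, $d\ge2$, and the labels in $\{-1,1\}$. Fix a rejection cost $c\in(0,\frac12)$, a threshold $\rho>0$ and a budget $\gamma\in(0,1]$. The adversarial reject option loss is

$$\ell_\rho^\gamma(f,x,y)=\sup_{\|x'-x\|\le\gamma}\Big[(1-c)\mathbf 1_{yf(x')<-\rho}+c\,\mathbf 1_{yf(x')\le\rho}\Big].$$

It does not matter below whether $x'$ is restricted to $\mathcal X$. The hypothesis set is

$$\mathcal H_g=\{x\mapsto g(w\cdot x)+b:\ \|w\|=1,\ b\in I\},\qquad I=[-G,G].$$

A perturbation changes the score $f(x)$ by at most

$$m=\max_{|\alpha|\le1}\max\{g(\alpha+\gamma)-g(\alpha),\ g(\alpha)-g(\alpha-\gamma)\}.$$

The following assumption is in force throughout.

**Assumption 2.1.** *The link $g$ is continuous and non-decreasing, $g(0)=0<g(\gamma)$, and $m<\rho<G-m$.*

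For the identity and ReLU links this reads $\gamma<\rho<G-\gamma$, which follows from the hypotheses of [6, Corollary 2.8].

Let $\eta$ be the conditional probability of the label $1$. At every $x$, the minimal conditional target risk is $\min(\eta,1-\eta,c)$. The optimal decision therefore changes from rejection to positive prediction at $\eta_0=1-c$. The excess target risk is

$$\Delta(f,x,\eta)=\eta\,\ell_\rho^\gamma(f,x,1)+(1-\eta)\,\ell_\rho^\gamma(f,x,-1)-\min(\eta,1-\eta,c).$$

All surrogates in this paper have the form $\phi(yf(x))$, with $\phi$ continuous and non-increasing. Their conditional risk at the score $t$ is

$$C(t,\eta)=\eta\phi(t)+(1-\eta)\phi(-t).$$

**Definition 2.2** *(Calibration)* [15, 4]. *Let $\Delta C_\phi(f,x,\eta)$ be $C(f(x),\eta)$ minus its infimum, taken either over $f$ (uniform calibration) or over $f$ and $x$ (uniform pseudo-calibration). The loss $\phi$ is calibrated if for every $\epsilon>0$ there is $\delta>0$ such that $\Delta C_\phi<\delta$ implies $\Delta<\epsilon$ for all $(f,x,\eta)$. For $\kappa>0$, it is $\kappa$-calibrated if $\Delta C_\phi\ge\kappa\Delta$ everywhere.*

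Our negative results hold under either version of the definition, and our calibrated examples satisfy both.

Let $P_\eta$ be the distribution with $X=0$ and $P(Y=1)=\eta$. Under $P_\eta$ the score is $b$, and neither the surrogate nor the target loss depends on $w$. We write $\Delta(b,\eta)$ for the excess target risk. Projected SGD on $(w,b)$, started at zero bias, reduces to

$$b_0=0,\qquad b_{k+1}=\Pi_I\big(b_k-h_kY_{k+1}\,\phi'(Y_{k+1}b_k)\big),\tag{1}$$

where the labels $Y_k$ are independent and $\Pi_I$ is the projection onto $I$.

**Definition 2.3** *(Regular loss and SGD risk).* *The loss $\phi$ is regular if $\phi'$ exists, is Lipschitz and is strictly negative on $I$. Its constant-step SGD risk is*

$$\mathcal E_n(\phi)=\inf_{h>0,\ N}\ \sup_{\eta\in[0,1]}\ \mathbb E_\eta\,\Delta(b_N,\eta),$$

*where $h_k\equiv h$ and $N\in\{0,\dots,n\}$ is a random index, independent of the labels, whose law does not depend on $\eta$.*

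The step size may thus be tuned to $n$ and to $\phi$. The output may be the last iterate, or a random one as in [10].

### 2.2 Main results

We start from the consequence of calibration that drives both lower bounds.

**Lemma 2.4.** *If $\phi$ is calibrated, there are scores $0\le t_1<\rho\le t_3$ such that*

$$C(t_1,\eta_0)=C(t_3,\eta_0)<C(\rho,\eta_0),$$

*and $C(t_1,\eta_0)$ is the infimum used in Definition 2.2 at $x=0$.*

We say that $\phi$ has a *barrier* if $C(\cdot,\eta_0)$ fails to be non-increasing on $[0,\rho]$. By the lemma, every calibrated loss has one.

The lemma bears on two points of [6]. First, the equality shows that the strict rejection condition of [6, Theorem 2.7] cannot hold at the endpoint $\eta=\eta_0$, where rejection and prediction are both optimal. We therefore check calibration directly from the definition. Second, the shifted double sigmoid loss proposed there, with shift $\beta$ and decreasing sigmoid $\sigma$, satisfies $C(t,\eta_0)=2c+2(1-2c)\sigma(t+\rho-\beta)$. It has no barrier, so no choice of its parameters makes it calibrated.

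Our main result is the following.

**Theorem 2.5** *[Lower bound for SGD].* *Let $\phi$ be a regular loss with a barrier, for instance any regular calibrated loss.*

1. *There is $A>0$ such that $\mathcal E_n(\phi)\ge A/\log n$ for all $n\ge2$.*
2. *Let $H_k>0$ satisfy $H_k\log k\to0$. There are $\eta$ and $A'>0$ such that every deterministic schedule $0\le h_k\le H_k$ gives $\mathbb E_\eta\Delta(b_n,\eta)\ge A'$ for all $n$.*

A constant step therefore needs $n\ge e^{A/\epsilon}$ samples to reach excess risk $\epsilon$, and polynomially decaying steps are inconsistent. The next result shows that the first bound is sharp and that the problem itself is statistically easy.

**Theorem 2.6** *[Matching examples].*

1. *There is a regular loss, $\kappa$-calibrated for some $\kappa>0$, with $\mathcal E_n(\phi)=O(1/\log n)$. The last iterate attains this rate.*
2. *There is a regular loss that is not calibrated and has $\mathcal E_n(\phi)=O(n^{-1/2})$. A uniformly random iterate attains this rate. No learning rule has a better rate on the family $(P_\eta)$.*

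The second loss is linear, except on one stretch of negative margins where it is up to $(1-c)/c$ times steeper. This is the slope ratio of the generalized hinge loss of [5], used here only inside the rejection band.

Without the reject option, calibration and fast training are compatible. Recall that $\phi$ is quasi-concave even if $\phi(t)+\phi(-t)$ is quasi-concave [4].

**Proposition 2.7.** *Replace the target loss by the adversarial 0–1 loss $\sup_{\|x'-x\|\le\gamma}\mathbf 1_{yf(x')\le0}$. Then there is a regular, calibrated, quasi-concave even loss with $\mathcal E_n(\phi)=O(\sqrt{\log n/n})$. The last iterate attains this rate.*

The difference comes from the position of the barrier. Without rejection, SGD starts on top of it and can fall to either side. With rejection, SGD starts inside the band and must climb out when $\eta>\eta_0$. This takes $e^{\Omega(1/h)}$ steps, which forces $h=\Omega(1/\log n)$. The main step of the proof shows that an iterate with step size $h$ cannot reliably separate $\eta_0+h$ from $\eta_0-h$, however long it runs.

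Finally, we consider descent without noise, for which no smoothness is needed. A *descent path* for $(x,\eta)$ is a continuous path of parameters along which $C(f(x),\eta)$ never increases. Gradient flow is an example.

**Theorem 2.8** *[Exact trade-off for descent].* *Put $\delta_\kappa=\dfrac{\kappa c(1-c)}{1-\kappa c}$.*

1. *Let $\phi:\mathbb R\to[0,1]$ be $\kappa$-calibrated. Then $\kappa\le1$. For every $x$, every initial classifier and every $0<\delta<\delta_\kappa$, there is $\eta$ such that $\Delta\ge\delta$ along every descent path from that classifier.*
2. *For every $\kappa\in(0,1)$ and $\delta>\delta_\kappa$, there is a piecewise linear $\kappa$-calibrated loss with values in $[0,1]$ such that, for every $\eta$, steepest descent on $C(\cdot,\eta)$ from the score $0$ ends with $\Delta\le\delta$.*

A better calibration constant thus forces a larger descent error, which reaches $c$ at $\kappa=1$.

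## 3 Conclusion and Open questions

For regular losses and constant-step SGD, calibration raises the sample complexity of the one-point problem from $\Theta(\epsilon^{-2})$ to $\exp(\Theta(1/\epsilon))$ at best. Any rate faster than $1/\log n$ requires $C(\cdot,1-c)$ to be non-increasing on $[0,\rho]$, and calibration forbids this.

Theorem 2.5 does not cover general step schedules, mini-batches, momentum, other initial biases, or losses whose derivative vanishes. Our upper bounds concern one-point problems, as calibration does, and do not assert consistency for arbitrary distributions. It remains open whether the lower bound holds for all non-increasing schedules, and for which distributions barrier-free losses can be trained consistently.

## References

[1] P. Awasthi, N. Frank, A. Mao, M. Mohri, Y. Zhong. Calibration and consistency of adversarial surrogate losses. NeurIPS, 2021.

[2] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

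[3] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398, 2025.

[4] H. Bao, C. Scott, M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. COLT, 2020. Corrigendum: arXiv:2005.13748.

[5] P. Bartlett, M. Wegkamp. Classification with a reject option using a hinge loss. JMLR, 2008.

[6] *Calibrated surrogate losses for robust classification with a reject option.* Manuscript.

[7] C. K. Chow. On optimum recognition error and reject tradeoff. IEEE Trans. Inform. Theory, 1970.

[8] P. Doyle, J. L. Snell. *Random Walks and Electric Networks.* MAA, 1984.

[9] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[10] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

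[11] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab., 1982.

[12] M. Hellman, T. Cover. Learning with finite memory. Ann. Math. Statist., 1970.

[13] V. Shah, T. Chaudhari, N. Manwani. Towards calibrated losses for adversarial robust reject option classification. ACML, 2024.

[14] D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243, 2024.

[15] I. Steinwart. How to compare different loss functions and their risks. Constr. Approx., 2007.

## A Appendix

Section A.1 collects notation and elementary facts, and Section A.2 proves Lemma 2.4. Section A.3 establishes a flux estimate for SGD, which is used in the proofs of Theorem 2.5 (Section A.4) and Theorem 2.6 (Section A.5). Sections A.6 and A.7 prove Proposition 2.7 and Theorem 2.8.

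### A.1 Preliminary Notation and Facts

**The target risk.** Put $\rho_1=\rho-m$, $\rho_2=\rho+m$ and $\theta_0=\rho-g(\gamma)$, so that $0<\rho_1\le\theta_0<\rho<\rho_2<G$. Every score in $I$ is available at every $x$, by taking $w\perp x$.

Let $t=f(x)$. The losses of the labels $(1,-1)$ are $(c,c)$ if $|t|\le\rho_1$, they are $(0,1)$ if $t>\rho_2$, and they are $(1,0)$ if $t<-\rho_2$. Hence, for $\eta\ge\frac12$,

$$\Delta\le\mathbf 1_{t<-\rho_1}+\mathbf 1_{\rho_1<t\le\rho_2}+(\eta-\eta_0)_+\mathbf 1_{t\le\rho_1}+(\eta_0-\eta)_+\mathbf 1_{t>\rho_2}.\tag{2}$$

For $\eta\le\frac12$ the same bound holds with $(t,\eta)$ replaced by $(-t,1-\eta)$. Both $C$ and the recursion (1) have this symmetry, so upper bounds need only be proved for $\eta\ge\frac12$.

The adversarial loss dominates the unperturbed loss. At $x=0$, the label $-1$ costs $1$ whenever $t>\theta_0$. These two facts give

$$\begin{aligned}
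&\Delta\ge\eta-\eta_0&&\text{if }t\le\rho,\ \eta\ge\eta_0,\\
&\Delta\ge\eta_0-\eta&&\text{if }x=0,\ t>\theta_0,\ \tfrac12\le\eta\le\eta_0,\\
&\Delta\ge c(1-c)&&\text{if }x=0,\ t=\rho,\ \eta=\eta_0.
\end{aligned}\tag{3}$$

**The chain.** For a regular loss, put $p(t)=-\phi'(t)$ and $q(t)=-\phi'(-t)$. Choose $M\ge1$ such that, on $I$, both are $M$-Lipschitz with values in $[1/M,M]$. With step size $h$, the increment $\xi$ before projection is $hp(t)$ with probability $\eta$ and $-hq(t)$ otherwise. Its mean is $hD_\eta(t)$, where

$$D_\eta=\eta p-(1-\eta)q=-\partial_tC(\cdot,\eta).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\phi,g,c,\rho,\gamma,G$. When we define a loss by its derivative, we do so on a bounded interval containing all margins, extend it by constants, and add a constant to make it nonnegative.

Since $e^u\le1+u+u^2$ for $|u|\le1$, we have, for $d_0\ge0$,

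$$D_\eta(t)\le-d_0,\quad0\le\beta\le\frac{d_0}{M^2h}\quad\Longrightarrow\quad\mathbb E\,e^{\beta\xi}\le1.\tag{4}$$

**Lemma A.1.** *Let $D_\eta\le-d_0<0$ on $[z,z']\subset(-G,G)$, and put $a=d_0(z'-z)/(2M^2)$. Let $h_k\le H_k$, where $H_k$ is non-increasing and $MH_{k_0}\le\min\{(z'-z)/2,\ z+G\}$. Given $b_{k_0}\le z$, the probability that $b_k>z'$ for some $k\in[k_0,n]$ is at most $\sum_{k=k_0}^{n-1}e^{-a/H_k}$.*

*Proof.* On this event, let $k$ be the last time before the first passage above $z'$ at which $b_k\le z$. Then $z<b_{k+1}\le z+MH_k$, and the chain next leaves $(z,z']$ through its upper end. Fix $k$ and put $\beta=d_0/(M^2H_k)$. By (4), $e^{\beta b_i}$ is a supermartingale from time $k+1$ until this exit. An upper exit therefore has probability at most $e^{-\beta(z'-z)/2}=e^{-a/H_k}$. Sum over $k$. $\square$

**Lemma A.2.** *Let $h_k\equiv h\le1/M$. Then $b_k$ is stochastically non-decreasing in $\eta$ and in the starting point. If $b_0=0$, $\eta\ge\frac12$ and $k\le n$, then for every $z$,*

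$$P(b_k\ge0)\ge\tfrac12,\qquad P(b_n>z)\ge\tfrac12P(b_k>z).$$

*Proof.* The maps $t\mapsto\Pi_I(t+hp(t))$ and $t\mapsto\Pi_I(t-hq(t))$ are non-decreasing, and the first dominates the second. This gives the monotonicity. At $\eta=\frac12$ the law of $b_k$ is symmetric, which gives the first inequality. The Markov property then gives $P(b_n>z)\ge P(b_{n-k}\ge0)\,P(b_k>z)$. $\square$

### A.2 Proof of Lemma 2.4

Minimizers are taken over $I$ for uniform calibration, and over the full score range $[g(-1)-G,\,g(1)+G]$ for pseudo-calibration. Every pair $(f,x)$ whose score is a minimizer has $\Delta=0$, where $x=0$ in the first case.

Let $\frac12<\eta<\eta_0$ and let $t$ be a minimizer. Then $|t|\le\rho$, since otherwise the unperturbed risk already exceeds $c$. As $\phi$ is non-increasing, $|t|$ is also a minimizer. It is attained at $x=0$, so $|t|\le\theta_0$ by (3). Letting $\eta\uparrow\eta_0$ yields a minimizer $t_1\in[0,\theta_0]$ of $C(\cdot,\eta_0)$.

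For $\eta>\eta_0$, every minimizer exceeds $\rho$ by (3). Letting $\eta\downarrow\eta_0$ yields a minimizer $t_3\ge\rho$. By the last line of (3), $\rho$ is not a minimizer at $\eta_0$. $\square$

### A.3 A flux estimate

For $t\in I$ and $\eta\in[\frac14,1-\frac c4]$, let $\lambda_\eta(t)$ be the solution $\lambda$ of

$$\eta\int_0^{p(t)}e^{\lambda u}\,du-(1-\eta)\int_{-q(t)}^0e^{\lambda u}\,du=0.\tag{5}$$

The left side has positive derivatives in $\lambda$ and in $\eta$, runs from $-\infty$ to $+\infty$ in $\lambda$, and equals $D_\eta(t)$ at $\lambda=0$. The solution is therefore unique, has the sign of $-D_\eta(t)$, and is smooth in $(p,q,\eta)$. In particular, it is Lipschitz in $(t,\eta)$, and $-\partial_\eta\lambda_\eta\asymp1$. Extend $\lambda_\eta$ by constants outside $I$, and put $U_\eta(t)=\int_0^t\lambda_\eta$.

Fix a constant step size $h$. For $z,t\in I$, the overshoot of the level $z$ by a step from $t$ is

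$$j_z(t)=\begin{cases}(t+hp(t)-z)_+&\text{if }t\le z,\\ (z-t+hq(t))_+&\text{if }t>z.\end{cases}$$

To a probability measure $\mu$ on $I$ we associate its tail $Q(z)=\mu((z,\infty))$ and the smoothed density $\nu(z)=h^{-2}\int j_z\,d\mu$. As a function of $z\in\mathbb R$, $j_z(t)$ vanishes outside $[t-Mh,t+Mh]$ and has integral $\asymp h^2$ on each side of $t$. By Fubini's theorem,

$$\int_z^{z'}\nu\lesssim\mu([z-Mh,z'+Mh]),\qquad\mu([z,z'])\lesssim\int_z^{z'+Mh}\nu,\qquad\mu([z,z'])\lesssim\int_{z-Mh}^{z'}\nu,\tag{6}$$

whenever the interval of integration lies in $I$. For small $h$, splitting at $0$ shows that $\int_I\nu\asymp1$, and that the $\mu$-mass of any interval is $\lesssim$ the integral of $\nu$ over its $Mh$-neighborhood in $I$.

The next lemma is a form of Ohm's law, in which $W$ plays the role of a resistance and $V$ that of a voltage.

**Lemma A.3.** *Let $h$ be small enough, $\bar\eta\in[\frac12,1-\frac c2]$, $|\eta-\bar\eta|\le h$ and $s\in[0,\frac12]$. Let $\mathsf P$ be the transition kernel of (1) at $\eta$, and suppose that $\mu=s\delta_{\{0\}}+(1-s)\mu\mathsf P$. Put $W=e^{U_{\bar\eta}/h}$ and $V=W\nu$. If $z\le z'$ lie in $I$, and either $z\ge0$ or $s=0$, then*

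$$V(z)\asymp V(z')+\frac s{h^2}\int_z^{z'}WQ.$$

*Proof.* For a function $v$ on $\mathbb R$ and $t\in I$, define

$$\mathcal Dv(t)=\eta\int_t^{t+hp(t)}v-(1-\eta)\int_{t-hq(t)}^tv.$$

Put $W_\pm(t)=W(t)e^{\pm A_0t}$. For $|u|\le M$,

$$W_\pm(t+hu)=W_\pm(t)\,e^{u(\bar\lambda\pm A_0h)},$$

where $\bar\lambda$ is the average of $\lambda_{\bar\eta}$ between $t$ and $t+hu$. By the Lipschitz property, we can fix $A_0$ so that $|\bar\lambda-\lambda_\eta(t)|\le A_0h$ always. Comparing with (5), separately for $u>0$ and $u<0$, gives

$$\mathcal DW_-\le0\le\mathcal DW_+\quad\text{on }I.\tag{7}$$

Truncating $W_\pm$ produces two boundary terms:

$$\mathcal D(W_\pm\mathbf 1_{[z,z']})=\mathbf 1_{(z,z']}\,\mathcal DW_\pm+B^\pm_z-B^\pm_{z'},\tag{8}$$

where

$$B_z^\pm(t)=\eta\int_z^{z+j_z(t)}W_\pm\quad(t\le z),\qquad B_z^\pm(t)=(1-\eta)\int_{z-j_z(t)}^zW_\pm\quad(t>z).$$

Within distance $Mh$ of $z$ we have $W_\pm\asymp W(z)$. Hence $\int B_z^\pm\,d\mu\asymp h^2V(z)$.

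Now let $F(t)=\int_{-\infty}^tW_\pm\mathbf 1_{[z,z']}$. This function is constant on each side of $I$, so the projection does not affect it, and $\mathsf PF-F$ is the left side of (8). Moreover $sF(0)=0$. Integrating $F$ against the equation for $\mu$ gives

$$(1-s)\int(\mathsf PF-F)\,d\mu=s\int F\,d\mu=s\int_z^{z'}W_\pm Q.$$

Substitute (8) and use (7). The sign $+$ gives the upper bound on $V(z)$, and the sign $-$ gives the lower bound. $\square$

### A.4 Proof of Theorem 2.5

Since $\phi$ has a barrier, $D_{\eta_0}$ is negative somewhere in $(0,\rho)$. By continuity and monotonicity in $\eta$, there are $d_0>0$ and $\delta_0\in(0,\frac c2)$ such that $D_\eta\le-d_0$ on a fixed subinterval of $(0,\rho)$ for all $\eta\le\eta_0+\delta_0$. For small constant steps, Lemma A.1 gives $a>0$ with

$$P_\eta\Big(\max_{k\le n}b_k>\rho\Big)\le ne^{-a/h}\qquad(\eta\le\eta_0+\delta_0).\tag{9}$$

The main step is the following bound, which is uniform in time.

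**Lemma A.4.** *There are $h_*,a_*>0$ such that, for every constant step size $h\le h_*$ and every $n\ge0$,*

$$P_{\eta_0+h}(b_n\le\rho)+P_{\eta_0-h}(b_n>\theta_0)\ge a_*.$$

*Proof.* We may assume $P_{\eta_0+h}(b_n>\rho)\ge\frac12$. Then (9) gives $n\ge\frac12e^{a/h}$. Put $\theta=(\theta_0+\rho)/2$. We will choose a large constant $K\ge1$ first and $h_*$ afterwards. In particular, we will have $K/n\le\frac12$, $\eta_0-h\ge\frac12$ and $Mh<\rho-\theta$. No implicit constant below depends on $K$.

**Step 1: geometric stopping.** Consider the measure $\sum_{k\ge0}s(1-s)^k\,\mathrm{Law}(b_k)$. Call it $\mu^+$ when $(\eta,s)=(\eta_0+h,1/n)$, and $\mu^-$ when $(\eta,s)=(\eta_0-h,K/n)$. Lemma A.3 applies to both with $\bar\eta=\eta_0$, hence with the same $W$. Write $Q^\pm,\nu^\pm,V^\pm$ for the associated functions, and put

$$R(z,z')=\frac1{nh^2}\int_z^{z'}W,\qquad\varepsilon=Q^-(\theta_0).$$

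By Lemma A.2,

$$Q^+(\rho)\ge\tfrac14\big(1-\tfrac1n\big)^n\ge\tfrac1{16},\qquad\mu^-([0,G])\ge\tfrac12,\qquad\varepsilon\le2P_{\eta_0-h}(b_n>\theta_0)+e^{-K}.\tag{10}$$

We will bound $\varepsilon$ from below by a negative power of $K$, which dominates $e^{-K}$.

**Step 2: comparison at $\theta$.** Let $z^*=\inf\{z:Q^+(z)<\frac1{32}\}\in(\rho,G]$. Then $Q^+\ge\frac1{32}$ to the left of $z^*$, and $\mu^+((\rho,z^*])\ge\frac1{32}$. Put $Z=\int_\theta^{z^*}W^{-1}$. By (6) and Lemma A.3,

$$1\lesssim\int_\theta^{z^*}\nu^+\lesssim Z\,V^+(\theta),\qquad R(\theta,z^*)\lesssim V^+(\theta).$$

For $z\in[\theta,z^*]$, Lemma A.3 also gives $V^-(\theta)\lesssim V^-(z)+K\varepsilon R(\theta,z^*)$. Average this over $z$ with density $(ZW)^{-1}$. Since $\int_\theta^{z^*}\nu^-\lesssim\varepsilon$ by (6), we obtain

$$V^-(\theta)\lesssim\frac\varepsilon Z+K\varepsilon R(\theta,z^*)\lesssim K\varepsilon\,V^+(\theta).\tag{11}$$

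**Step 3: comparison on $[0,\theta]$.** Put $\Lambda=\max|\lambda_{\eta_0}|$, $l=a/(2\Lambda)$ and $\omega=h^{-2}e^{-a/(2h)}$. Because $n$ is exponentially large, short intervals contribute little to $R$:

$$R(z,z+l)\le\frac{l\,e^{\Lambda l/h}}{nh^2}\,W(z)\lesssim\omega W(z).$$

Let $z\in[0,\theta]$. Apply Lemma A.3 to $\mu^-$ on $[z,\theta]$. Bound $Q^-$ by $1$ up to $z+l$ and by $Q^-(z+l)$ afterwards. With (11), this gives

$$V^-(z)\lesssim K\varepsilon V^+(\theta)+K\omega W(z)+KQ^-(z+l)\,R(z,\theta).$$

Since $Q^+\ge\frac1{16}$ on $[0,\theta]$, the same lemma gives $V^+(z)\gtrsim V^+(\theta)+R(z,\theta)$. Dividing by $W(z)$, we find

$$\nu^-(z)\lesssim K\big(\varepsilon+Q^-(z+l)\big)\,\nu^+(z)+K\omega.\tag{12}$$

**Step 4: iteration.** Let $T(z)=\mu^-([z,\infty))$. For $z\in[0,\theta_0]$, integrate (12) over $[z,\theta]$. Using (6) and $\int_I\nu^+\lesssim1$, we get a constant $A_1\ge1$ such that

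$$T(z)\le A_1K\big(\varepsilon+\omega+T(z+l)\big).$$

For $z>\theta_0$ we have $T(z)\le\varepsilon$. Iterating $J=\lfloor\theta_0/l\rfloor+1$ times gives

$$\tfrac12\le T(0)\le(2A_1K)^J(\varepsilon+\omega).$$

Neither $A_1$ nor $J$ depends on $K$, $h$ or $n$. Choose $K$ so large that $e^{-K}\le a_*:=\frac18(2A_1K)^{-J}$. Then choose $h_*$ so small that $\omega\le a_*$ for all $h\le h_*$. It follows that $\varepsilon\ge3a_*$, and (10) gives $P_{\eta_0-h}(b_n>\theta_0)\ge a_*$. $\square$

*Proof of part 1.* We distinguish three cases. In each, the values of $\eta$ do not depend on the index $k\le n$, so the bound also holds for a random index.

- **Case $h\le\min\{h_*,a/\log(2n)\}$.** By (9) and (3), the expected excess risk of $b_k$ at $\eta_0+\delta_0$ is at least $\delta_0/2$.
- **Case $a/\log(2n)<h\le h_*$.** By Lemma A.4 and (3), the expected excess risks at $\eta_0+h$ and $\eta_0-h$ sum to at least $a_*h\ge a_*a/\log(2n)$.
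- **Case $h>h_*$.** Put $J'=\lceil GM/h_*\rceil$. If the last $\min(k,J')$ labels all equal $-1$, then $b_k\le0$. At $\eta=1-\frac c2$, the expected excess risk is therefore at least $(c/2)^{J'+1}$.

*Proof of part 2.* Replacing $H_k$ by $\sup_{i\ge k}H_i$ preserves the hypothesis, so we may assume that $H_k$ is non-increasing. Choose $k_0$ so that Lemma A.1 applies and $\sum_{k\ge k_0}e^{-a/H_k}\le\frac12$. Take $\eta=\eta_0+\delta_0$. With probability $(1-\eta)^{k_0}$, the first $k_0$ labels equal $-1$, and then $b_{k_0}\le0$. From there, the chain stays below $\rho$ forever with probability at least $\frac12$. By (3), we may take $A'=\frac12\delta_0(1-\eta)^{k_0}$. $\square$

### A.5 Proof of Theorem 2.6

It suffices to consider large $n$. Put $r_0=(1-c)/c>1$ and $O(t)=\phi(-t)-\phi(t)$.

**Part 1: construction.** We design the loss so that the two wells have equal depth both for $C(\cdot,\eta_0)$ and for $U_{\eta_0}$.

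Let $\lambda^*(r)$ solve (5) with $(p,q,\eta)=(1,r,\eta_0)$. This function is smooth, has positive derivative and vanishes at $r_0$. Hence

$$S(r)=\sqrt{\frac{\lambda^*(r)}{c\,(r-r_0)}}$$

extends to a smooth positive function. For $(p,q)=(S(r),rS(r))$, scaling in (5) gives

$$\lambda_{\eta_0}=\frac{\lambda^*(r)}{S(r)}=c\,S(r)(r-r_0)=-D_{\eta_0}.\tag{13}$$

Fix $t_1\in(0,\rho_1)$ and $t_3\in(\rho_2,G)$. For $t_2\in(t_1,t_3)$, let $r(t)$ interpolate linearly the values

$$r(0)=1,\quad r(t_1)=r(t_2)=r(t_3)=r_0,\quad r\big(\tfrac{t_1+t_2}2\big)=r(G)=r_0+1,\quad r\big(\tfrac{t_2+t_3}2\big)=1,$$

and be constant beyond $G$. The integral of $S(r)(r-r_0)$ over $[t_1,t_2]$ is a fixed positive multiple of $t_2-t_1$. Over $[t_2,t_3]$, it is a fixed negative multiple of $t_3-t_2$. Choose $t_2$ so that the two cancel, and define

$$\phi'(t)=-S(r(t)),\qquad\phi'(-t)=-r(t)S(r(t))\qquad(t\ge0).$$

This loss is regular, since $r(0)=1$. By (13), $U_{\eta_0}$ and $C(\cdot,\eta_0)$ differ by a constant on $t\ge0$. For $t<0$ we have $p\ge q$, so both functions are strictly decreasing there. Both therefore have exactly the global minimizers $t_1$ and $t_3$, with growth $\asymp(t-t_i)^2$ near each.

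**Part 1: calibration.** Put $e(t)=C(t,\eta_0)-C(t_1,\eta_0)\ge0$. It is bounded away from zero on $\{t\le0\}\cup[\rho_1,\rho_2]$. Since $O$ is strictly increasing,

$$\begin{aligned}
C(t,\eta)-C(t_3,\eta)&=e(t)+(\eta-\eta_0)(O(t_3)-O(t))\gtrsim e(t)+\eta-\eta_0&&(t\le\rho_2,\ \eta\ge\eta_0),\\
C(t,\eta)-C(t_1,\eta)&=e(t)+(\eta_0-\eta)(O(t)-O(t_1))\gtrsim e(t)+\eta_0-\eta&&(t>\rho_1,\ \eta\le\eta_0).
\end{aligned}$$

For $t<-\rho_1$ and $\eta\ge\frac12$, the second line applied to $(-t,1-\eta)$ gives $C(t,\eta)-C(-t_1,\eta)\gtrsim\eta_0-\frac12$. The comparison scores $\pm t_1$ and $t_3$ are available at every $x$. Thus $\Delta C_\phi$ dominates a constant multiple of the right side of (2), under either version of Definition 2.2.

**Part 1: rate.** Let $\eta=\eta_0+\delta\in[\frac12,1-\frac c2]$. The chain has a stationary law $\pi$, since its update maps are continuous and $I$ is compact. Lemma A.3 with $s=0$ and $\bar\eta=\eta$ gives

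$$\nu\asymp e^{-U_\eta/h}\Big/\int_Ie^{-U_\eta/h}.$$

Write $U_\eta=U_{\eta_0}-\delta\psi_\eta$, where $\psi_\eta(0)=0$ and $\psi_\eta'\asymp1$. Take small closed intervals $I_1\subset(0,\rho_1)$ and $I_3\subset(\rho_2,G)$ centered at $t_1$ and $t_3$. By quadratic growth, the integrals of $e^{-U_{\eta_0}/h}$ over $I_1$, $I_3$ and $I$ are all of order $\sqrt h\,e^{-\min U_{\eta_0}/h}$.

Restrict the denominator of $\nu$ to $I_3$ when $\delta\ge0$, and to $I_1$ when $\delta\le0$. With (6), this gives a constant $a_1>0$ such that

$$\pi(t\le\rho_2)\lesssim e^{-a_1\delta/h}\quad(\delta\ge0),\qquad\pi(t>\rho_1)\lesssim e^{-a_1|\delta|/h}\quad(\delta\le0).\tag{14}$$

On a neighborhood of $[\rho_1,\rho_2]$, $U_{\eta_0}$ exceeds its minimum by some $a_2>0$. Hence, for a constant $A_2$,

$$\pi((\rho_1,\rho_2])\lesssim h^{-1/2}e^{-(a_2-A_2|\delta|)/h}.$$

Use this when $|\delta|\le a_2/(2A_2)$, and (14) otherwise. In both cases $\pi((\rho_1,\rho_2])\lesssim h$.

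Now take $h=4GM/\log_2n$ and $J=\lceil2GM/h\rceil$, so that $2^J\le2\sqrt n$. A run of $J$ positive labels sends every state to $G$. Thus $b_n$ equals a stationary copy driven by the same labels, except with probability at most $(1-2^{-J})^{\lfloor n/J\rfloor}=o(h)$. Since $|\delta|e^{-a_1|\delta|/h}\lesssim h$, the last three terms of (2) have expectation $O(h)$.

Lemma A.2 handles the first term and the remaining values of $\eta$. For $\eta\ge\frac12$, we have $P_\eta(b_n<-\rho_1)\le P_{1/2}(b_n>\rho_1)\lesssim h$. For $\eta>1-\frac c2$, we have $P_\eta(b_n\le\rho_2)\le P_{1-c/2}(b_n\le\rho_2)\lesssim h$. Hence $\mathcal E_n(\phi)\lesssim1/\log n$.

**Part 2: construction.** Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, with compact support in $(0,\rho_1)$, and equal to $1$ on an interval $[z_1,z_2]$ with $z_1<z_2$. Define

$$\phi'(t)=-1-(r_0-1)\chi(-t).$$

Then $p\ge1$ and $1\le q\le r_0$, so $D_{\eta_0}\ge0$, with equality on $[z_1,z_2]$. The loss has no barrier, and by Lemma 2.4 it is not calibrated. Note that $D_\eta=D_{\eta_0}+(\eta-\eta_0)(p+q)$ and $p+q\ge2$.

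**Part 2: rate.** Take $h=n^{-1/2}$ and $N$ uniform on $\{0,\dots,n-1\}$. Let $F$ be a fixed non-decreasing function with Lipschitz derivative that is constant on $[G,\infty)$. Projection cannot decrease $F$. By Taylor's formula, the expected increment of $F(b_k)$ is at least $hD_\eta(b_k)F'(b_k)-O(h^2)$. Summing over $k$ gives

$$\mathbb E\big[D_\eta(b_N)F'(b_N)\big]\lesssim\frac1{nh}+h=2h.$$

First take $F'=1$ on $[-G,\rho_2]$. For $\eta\ge\eta_0$ we have $D_\eta\ge2(\eta-\eta_0)$ everywhere, so

$$(\eta-\eta_0)\,P(b_N\le\rho_2)\lesssim h.\tag{15}$$

Next take $F'=1$ on $[\rho_1,\rho_2]$, with $F'$ supported to the right of the support of $\chi$. There $D_\eta=2\eta-1$, so for $\eta\ge\frac12$,

$$(2\eta-1)\,P(\rho_1<b_N\le\rho_2)\lesssim h.\tag{16}$$

Finally, let $\eta=\eta_0-\delta$ with $\delta>0$, and put $u_k=(b_k-z_1)_+$. Projection cannot increase $u_k$. As long as $b_k\le z_2$,

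$$\mathbb E[u_{k+1}^3-u_k^3\mid b_k]\le-6\delta hu_k^2+3M^2h^2(u_k+Mh)\lesssim h^3/\delta,$$

where the last step maximizes over $u_k$. Stop at the first passage above $z_2$. Markov's inequality gives

$$(\eta_0-\eta)\,P(b_N>\rho_1)\lesssim nh^3=h\qquad(\eta<\eta_0).\tag{17}$$

Let $\eta\ge\frac12$. The first term of (2) has expectation $O(h)$ by symmetry and (17) at $1-\eta$. For the second, add (16) and (17) when $\eta<\eta_0$, and use (16) otherwise. The third and fourth are bounded by (15) and (17). Hence $\mathcal E_n(\phi)\lesssim n^{-1/2}$.

**Part 2: optimality.** Let $\delta$ be a sufficiently small constant multiple of $n^{-1/2}$. By Pinsker's inequality, the laws of $n$ labels at $\eta_0+\delta$ and $\eta_0-\delta$ are within total variation distance $\frac12$. Any output $\hat b$ then satisfies $P_{\eta_0+\delta}(\hat b\le\rho)+P_{\eta_0-\delta}(\hat b>\rho)\ge\frac12$. By (3), one of the two expected excess risks is at least $\delta/4$. $\square$

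### A.6 Proof of Proposition 2.7

By symmetry, let $\eta=\frac12+\delta$ with $\delta\ge0$. The excess adversarial 0–1 risk at the score $t$ is at most $\mathbf 1_{|t|\le m}+2\delta\,\mathbf 1_{t<-m}$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, with compact support in $(m,G)$, equal to $1$ on $[z_1,z_2]$ with $z_1<z_2$, and non-decreasing up to $z_2$. Put $\phi'=-1-\chi$. The function $E(t)=\phi(t)+\phi(-t)$ has derivative $-\chi(t)$ for $t\ge0$, so $\phi$ is quasi-concave even. With $O(t)=\phi(-t)-\phi(t)$, we have for $t\le m$

$$C(t,\eta)-C(G,\eta)=\tfrac12\big(E(t)-E(G)\big)+\delta\big(O(G)-O(t)\big)\gtrsim\mathbf 1_{|t|\le m}+\delta.$$

Thus $\phi$ is calibrated.

Let $h$ be small and let $\tau$ be the first time at which $|b_k|\ge z_2$. The drift $D_\eta(t)=2\delta+\eta\chi(t)-(1-\eta)\chi(-t)$ is non-decreasing on $[-z_2,z_2]$. This interval therefore contains a point $z$ such that $(t-z)D_\eta(t)\ge0$ throughout it. Before $\tau$, the expected increment of $(b_k-z)^2$ is at least $h^2$. Hence $\mathbb E\tau\lesssim h^{-2}$ from every starting point, and the Markov property gives $P(\tau>n)\le2e^{-a_1nh^2}$ for some $a_1>0$.

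On $[-m,z_2]$ we have $D_\eta\ge2\delta$. By the mirror image of (4), the exit at time $\tau$ is on the left with probability at most $e^{-2m\delta/(M^2h)}$.

On $[z_1,z_2]$ we have $D_\eta\ge\frac12$. By the mirror image of Lemma A.1, after a right exit the chain stays above $m$ until time $n$, except with probability $ne^{-a_2/h}$ for some $a_2>0$. If $\eta\le\frac35$, then $D_\eta\le-\frac15$ on $[-z_2,-z_1]$, so after a left exit the chain likewise stays below $-m$. If $\eta>\frac35$, the excess risk after a left exit is at most $1\le10\delta$. In both cases, the expected excess risk of $b_n$ is

$$\lesssim\delta\,e^{-2m\delta/(M^2h)}+e^{-a_1nh^2}+ne^{-a_2/h}.$$

The first term is $O(h)$. The choice $h=\sqrt{\log n/(a_1n)}$ completes the proof. $\square$

### A.7 Proof of Theorem 2.8

**Part 1.** Take $t_1$ and $t_3$ from Lemma 2.4, and put

$$u=\phi(t_1)-\phi(\rho)\ge0,\qquad v=\phi(-\rho)-\phi(-t_1)\ge0.$$

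By (3), $\kappa$-calibration at $x=0$, $t=\rho$, $\eta=\eta_0$ gives

$$cv-(1-c)u\ge\kappa c(1-c).\tag{18}$$

The equality in Lemma 2.4 gives

$$(1-c)\big(\phi(t_1)-\phi(t_3)\big)=c\big(\phi(-t_3)-\phi(-t_1)\big)\ge cv.$$

Since $\phi(-t_1)\ge\phi(t_1)$, it follows that

$$1\ge\phi(-\rho)-\phi(t_3)\ge v+\phi(t_1)-\phi(t_3)\ge\frac v{1-c}.$$

Thus $v\le1-c$, and (18) gives $\kappa\le1$. For $\eta\ge\eta_0$, eliminating $u$ by (18) yields

$$C(\rho,\eta)-C(t_1,\eta)=(1-\eta)v-\eta u\ge\eta\kappa c-\frac{v(\eta-\eta_0)}{1-c}\ge\eta\kappa c-(\eta-\eta_0).$$

The right side is positive exactly when $\eta<\eta_0+\delta_\kappa$.

Suppose that the initial score is at most $0$, and take $\eta=\eta_0+\delta$. A continuous path reaching the score $\rho$ must first visit $t_1$, so it is not a descent path. The score therefore stays below $\rho$, and $\Delta\ge\delta$ by (3). If the initial score is positive, take $\eta=c-\delta$. By symmetry the score stays above $-\rho$, where the unperturbed risk is at least $c$, and again $\Delta\ge\delta$.

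**Part 2.** Choose $\kappa'\in(\kappa,1)$ with $\delta_{\kappa'}\le\delta$. Let $\phi$ interpolate linearly the values

$$\phi(-\rho_1)=1,\quad\phi(0)=c,\quad\phi(\rho_1)=\kappa'c,\quad\phi(\rho_2)=\kappa c,\quad\phi(G)=0,$$

and be constant outside $[-\rho_1,G]$. Its minimal conditional risk is $\min(\eta,1-\eta,c)$, as for the target loss. By symmetry, it suffices to check $\Delta C_\phi\ge\kappa\Delta$ for $t\ge0$. We compare the pair $(\phi(t),\phi(-t))$ coordinatewise with the pair of target losses.

- If $t>\rho_2$, the surrogate pair dominates the target pair $(0,1)$.
- If $\rho_1\le t\le\rho_2$, the surrogate pair dominates $\kappa(c,1)+(1-\kappa)(0,1)$. The target pair is at most $(c,1)$, because $t-m>-\rho$. The pair $(0,1)$ has nonnegative excess risk, so the inequality follows.
- If $0\le t\le\rho_1$, then $\Delta$ is constant and $\Delta C_\phi$ is affine in $t$. They are equal at $0$, and the inequality holds at $\rho_1$ by the previous case.

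Thus $\phi$ is $\kappa$-calibrated.

Let $\eta\ge\frac12$. On $[0,\rho_1]$, the slope of $C(\cdot,\eta)$ has the sign of

$$(1-\eta)(1-c)-\eta c(1-\kappa')=(1-\kappa'c)(\eta_0+\delta_{\kappa'}-\eta).$$

The same formula at $1-\eta$ shows that $C(\cdot,\eta)$ increases when one moves left from $0$. If $\eta\le\eta_0+\delta_{\kappa'}$, then $0$ is a local minimizer, and descent stays there with $\Delta=(\eta-\eta_0)_+\le\delta$. Otherwise $C(\cdot,\eta)$ is strictly decreasing on $[0,G]$, and descent ends at $G$ with $\Delta=0$. The case $\eta\le\frac12$ is symmetric. $\square$
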